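# Quantum Ratio Buckets: Tight Composition of Quantum Differential Privacy Is Uncomputable

Claude

*Autonomous unpublished manuscript*

## Abstract

Numerical privacy accounting rests on two facts about classical mechanisms. The $(\varepsilon,\delta)$ graphs of a pair of distributions determine how it composes, and comparing graphs shows whether one pair can serve as the worst case for another. These facts yield upper and lower bounds for composed mechanisms that can be brought arbitrarily close together.

We show that no such method exists for mechanisms that output quantum states. Suppose one mechanism is given explicitly and a second is known to satisfy finitely many $(\varepsilon,\delta)$ guarantees. No algorithm approximates the best guarantee for their composition, even if the explicit mechanism outputs only a classical label and two qubits. Whether one explicit pair of states is a sound worst case for another under composition is also undecidable. Equality has a complete description: two purely differentially private pairs leak the same amount in every composition exactly when each is a post-processing of the other. The proofs use ratio buckets of higher order, which can be read off privacy guarantees and can encode nonlocal games.

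## 1 Introduction

A privacy analysis usually knows its components through their guarantees and must derive a guarantee for the whole system. Any slack in this step is paid for with additional noise. For classical mechanisms the slack can be removed. Meiser and Mohammadi [21] sort the events of two distributions into *ratio buckets*, compose the buckets, and obtain upper and lower bounds for approximate differential privacy (ADP). They observe that the two $(\varepsilon,\delta)$ graphs of a pair, one for each direction, contain everything that matters for composition.

A mechanism may also release a quantum state [28, 15]. The attacker can then store several outputs and measure them jointly. Sound composition theorems for this setting have appeared recently [1, 23]. We ask the question that ratio buckets answered classically: can the *best* guarantee for a composition be computed to any desired precision?

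### 1.1 Contribution

The answer is no, already for two observations.

First, we prove that tight composition bounds are uncomputable (Theorem 4). The input is an explicit pair of states $P$ and a finite list of ADP guarantees for an otherwise unknown pair $Q$. No algorithm approximates the smallest $\delta$ that is valid for $P\otimes Q$ for all such $Q$. Converging lower bounds can be computed, but converging upper bounds cannot.

Second, we prove that worst-case pairs cannot be recognized (Theorem 3). From a Turing machine we compute two pairs $P$ and $P'$. Replacing $P$ by $P'$ is sound in every composition if and only if the machine never halts.

Third, we determine what an exact summary of a quantum mechanism has to retain (Theorem 5). Two purely differentially private pairs behave identically under all compositions if and only if quantum channels convert each into the other.

All three results come from one tool. We define ratio buckets of order $k$ and recover them from privacy guarantees under composition. For order two, the recovery is effective and its error does not depend on the dimension (Theorem 1).

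### 1.2 Discussion of the result

Classically, optimal composition is #P-complete to compute exactly and easy to approximate [22]. In our setting no amount of running time suffices for an approximation. The source of the uncomputability is $\mathsf{MIP}^*=\mathsf{RE}$ [18], which we use as a black box. A privacy analysis has one attacker, a binary decision and no entanglement between the outputs. Our task is to show that it can nevertheless express the value of a game between entangled players.

The result has limits. It does not exclude sound bounds with some slack, and the precision at which our instances become hard shrinks with the instance. If all states are given explicitly, $\delta$ is computable by diagonalization. Finally, one of our two mechanisms is given by its states. The case where both are given only by guarantees remains open.

### 1.3 Worst-case pairs for quantum differential privacy

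An accountant replaces the actual output pair $P$ of each round by a worst-case pair $P'$. There are three natural ways to justify this step.

1. *Reduction:* a channel maps the two states of $P'$ to those of $P$.
2. *Domination:* $P'$ leaks at least as much as $P$ when composed with any other pair.
3. *Graph comparison:* the two graphs of $P'$ lie above those of $P$.

Each condition implies the next, and domination is exactly what soundness in every composition requires. Meiser and Mohammadi use versions of the first and the third [21, Section 1.3 and Definition 14]. Classically all three coincide, by Blackwell's theorem [3]. For quantum states the first and third remain decidable, while we show that the second does not.

## 2 Related work

**Classical composition.** Kairouz et al. [19] proved the optimal composition theorem for ADP, and Murtagh and Vadhan [22] settled its complexity. Dong et al. [8] and Zhu et al. [29] developed composition for whole graphs and for dominating pairs. Gopi et al. [10] give a fast numerical accountant with error bounds.

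**Quantum composition.** Alabi and Nuradha [1] give a moments accountant for tensor-product channels on product inputs, which is the model used here. Nuradha et al. [23] show that the guarantee $(\sum_j\varepsilon_j,\,1-\prod_j(1-\delta_j))$ survives joint measurements. For explicitly given product states, He et al. [13] approximate the trace distance within a constant factor and show that its exact computation is #P-hard.

**Comparison of pairs.** Graph comparison implies a reduction for qubits [2], but not in general [17]. Heinosaari et al. [14] study the limits of trace-norm criteria for the existence of channels. Buscemi [4] obtains a quantum Blackwell theorem by admitting auxiliary systems and general decision problems. Privacy involves only binary decisions, and Corollary 1 shows that these do not suffice. Theorem 5 is related to de la Salle's rigidity theorem for complete isometries [7], whose hypothesis involves arbitrary matrix coefficients. Here we have only positive ones. The contrast between equalities and inequalities resembles that for graph homomorphism densities [12].

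**Borrowed techniques.** Lemma 1(c) is the Nussbaum–Szkoła bound [24] in its harmonic-mean form (see [5]). Lemma 4 combines Coulson's integral [6] with a determinant factorization familiar from Casimir energies [20]. Writing quantum correlations as traces of products of positive matrices is due to Sikora and Varvitsiotis [26]. Section 6 uses Frenkel's formula [9]. The last step of Theorem 5 follows Petz [25] and Guţă and Jenčová [11].

## 3 Ratio buckets of two quantum states

### 3.1 Informal description

A classical bucket collects events whose two probabilities have a similar ratio. Matrices $A$ and $B$ that do not commute have no common events. We therefore consider closed paths that alternate $k$ times between an eigenspace of $A$ and an eigenspace of $B$. A bucket of order $k$ collects the paths whose $2k$ eigenvalues have similar prescribed ratios.

Buckets of order two are built from traces $\operatorname{tr}(TT')$ of positive matrices, and so are the winning probabilities of entangled players. To connect the two, we compose $(A,B)$ with small *probes* whose states are almost orthogonal. A signed sum of the resulting values of $\delta$ isolates one bucket. The positive and negative terms of the sum then become the two pairs to be compared.

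| Symbol | Meaning |
|---|---|
| $\delta_X(\varepsilon)$ | tight $\delta$ of the pair $X$ |
| $m(X)$ | overlap of $X$ |
| $W(a,b;Q)$ | word in the resolvents of $Q$ |
| $G(a,b,V)$ | probe |
| $\mathcal B(x,y;Q)$ | ratio bucket of $Q$ |

### 3.2 Differential privacy

All spaces are finite-dimensional. We write $\|\cdot\|_1$, $\|\cdot\|_2$ and $\|\cdot\|$ for the trace, Hilbert–Schmidt and operator norms, and $H_+$ for the positive part of a Hermitian matrix.

A *pair* $X=(A,B)$ consists of two positive semidefinite matrices of the same size. It is *normalized* if both have trace one, and *symmetric* if a unitary exchanges them. Scaling, direct sums and tensor products act on both components. A *small pair* is a normalized pair of real rational matrices that are block diagonal with common blocks of size at most four. It describes the release of a classical label and two qubits.

**Definition 1 (Tight ADP [28, 15]).** *For a normalized pair $X=(A,B)$ and $\varepsilon\ge0$, let*
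$$\delta_X(\varepsilon)=\max\{\operatorname{tr}(A-e^\varepsilon B)_+,\ \operatorname{tr}(B-e^\varepsilon A)_+\}.$$
*The pair is $(\varepsilon,\delta)$-ADP if $\delta_X(\varepsilon)\le\delta$.*

**Definition 2 (Overlap).** *The overlap of a pair is*
$$m(A,B)=\min_{0\le T\le 1}\big[\operatorname{tr}A(1-T)+\operatorname{tr}BT\big].$$

The projection onto the positive eigenspaces of $A-B$ attains the minimum. Hence
$$m(A,B)=\operatorname{tr}A-\operatorname{tr}(A-B)_+=\tfrac12\big(\operatorname{tr}A+\operatorname{tr}B-\|A-B\|_1\big).\tag{1}$$
In particular, $\delta_X(0)=1-m(X)$ for normalized $X$.

**Lemma 1 (Properties of the overlap).**

*(a) The overlap is homogeneous of degree one, additive under direct sums, and monotone in each component.*

*(b) We have $0\le m(A,B)\le\min(\operatorname{tr}A,\operatorname{tr}B)$, and $m(aA,bB)\le\max(a,b)\,m(A,B)$ for $a,b\ge0$.*

*(c) Let $E_\alpha$ and $E'_\beta$ be the spectral projections of $A$ and $B$ for their nonzero eigenvalues. Then*
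$$\sum_{\alpha,\beta}\frac{\alpha\beta}{\alpha+\beta}\operatorname{tr}(E_\alpha E'_\beta)\le m(A,B).$$

*Proof.* Parts (a) and (b) follow from the definition and (1). For (c), let $T$ be an optimal projection. Then
$$m(A,B)\ge\sum_{\alpha,\beta}\Big[\alpha\|E_\alpha(1-T)E'_\beta\|_2^2+\beta\|E_\alpha TE'_\beta\|_2^2\Big].$$
Apply $\alpha\|Y\|_2^2+\beta\|Z\|_2^2\ge\frac{\alpha\beta}{\alpha+\beta}\|Y+Z\|_2^2$ to each term. □

**Padding.** If both traces of $X=(A,B)$ are at most one, we can normalize $X$ by appending the one-dimensional blocks $(1-\operatorname{tr}A,0)$ and $(0,1-\operatorname{tr}B)$. By Lemma 1, this leaves $m(X\otimes Q)$ unchanged for every $Q$.

### 3.3 Composition

**Definition 3 (Domination).** *For normalized pairs, $P'$ dominates $P$ if $\delta_{P\otimes Q}(\varepsilon)\le\delta_{P'\otimes Q}(\varepsilon)$ for all normalized $Q$ and all $\varepsilon\ge0$.*

**Lemma 2.** *$P'$ dominates $P$ if and only if $m(P\otimes Q)\ge m(P'\otimes Q)$ for all pairs $Q$.*

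*Proof.* For necessity, scale and pad $Q$ and take $\varepsilon=0$. For sufficiency, let $(A,B)$ be normalized. Apply the inequality to $(A,e^\varepsilon B)$ and $(e^\varepsilon A,B)$, and use (1). □

We measure errors relative to the overlap. For a function $\Psi$ on pairs, $\|\Psi\|_m$ denotes the least constant such that $|\Psi(Q)|\le\|\Psi\|_m\,m(Q)$ for all pairs $Q$ of all dimensions.

**Definition 4 (Words).** *For real $s\ne0$, let $F_s(A)=A(A+is)^{-1}$. For $Q=(A,B)$ and $a,b\in[0,\infty)^r$, let*
$$W(a,b;Q)=\int_{\mathbb R}\operatorname{tr}\prod_{l=1}^rF_s(a_lA)\,F_{-s}(b_lB)\,ds.$$

Products are ordered from left to right. The integrand is bounded and is $O(s^{-2})$, so the integral converges.

**Lemma 3 (Bounds for words).** *Let $r\ge2$, and let $\mu$ be the largest entry of $a$ and $b$. The absolute value of the integrand of $W$ has integral at most $\pi\mu\,m(Q)$. Thus $\|W(a,b;\cdot)\|_m\le\pi\mu$. The same bound holds for the derivatives of $W$ with respect to each $\ln a_l$ and $\ln b_l$.*

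*Proof.* By Lemma 1(c),
$$\int_{\mathbb R}\|F_s(A)F_{-s}(B)\|_2^2\,ds=\sum_{\alpha,\beta}\operatorname{tr}(E_\alpha E'_\beta)\int_{\mathbb R}\frac{\alpha^2\beta^2\,ds}{(\alpha^2+s^2)(\beta^2+s^2)}\le\pi\,m(A,B),\tag{2}$$
since the inner integral equals $\pi\alpha\beta/(\alpha+\beta)$.

The matrices $K_l=F_s(a_lA)F_{-s}(b_lB)$ are contractions, so $|\operatorname{tr}K_1\cdots K_r|\le\|K_1\|_2\|K_2\|_2$. The first claim follows from Cauchy–Schwarz, (2) and Lemma 1(b).

A derivative multiplies one $K_l$ on the left by $1-F_s(a_lA)$ or on the right by $1-F_{-s}(b_lB)$. Both are contractions, so the same estimate applies. □

**Definition 5 (Probes).** *Let $a,b\in[0,\infty)^k$, and let $V$ be a $k\times k$ matrix with $\|V\|<1$. In $\mathbb C^k\oplus\mathbb C^k$, put $u_j=(e_j,0)$ and $v_j=(Ve_j,(1-V^*V)^{1/2}e_j)$. The probe is the pair*
$$G(a,b,V)=\Big(\sum_ja_ju_ju_j^*,\ \sum_jb_jv_jv_j^*\Big).$$

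Each of the two families of vectors is orthonormal, and $u_j^*v_{j'}=V_{jj'}$.

**Lemma 4 (Composition with a probe).** *For every pair $Q$,*
$$m\big(G(a,b,V)\otimes Q\big)=\sum_{r\ge1}\frac1{2\pi r}\sum_{j,j'\in[k]^r}\Big(\prod_{l=1}^rV_{j_lj'_l}\overline{V_{j_{l+1}j'_l}}\Big)\,W\big((a_{j_l})_l,(b_{j'_l})_l;Q\big),\tag{3}$$
*where $j_{r+1}=j_1$.*

*Proof.* Write $(X,Y)=G(a,b,V)\otimes Q$ and $K_s=F_s(X)F_{-s}(Y)$. Then $\|K_s\|\le\|V\|<1$.

For real $x$ we have $\int_{\mathbb R}\ln|1+x/(is)|\,ds=\pi|x|$. Every Hermitian $H$ therefore satisfies
$$\|H\|_1=\frac1\pi\int_{\mathbb R}\ln\Big|\det\Big(1+\frac H{is}\Big)\Big|\,ds.$$
Moreover,
$$1+\frac{X-Y}{is}=\Big(1+\frac X{is}\Big)(1-K_s)\Big(1-\frac Y{is}\Big).$$
Together with (1), these identities give
$$m(X,Y)=-\frac1{2\pi}\int_{\mathbb R}\ln|\det(1-K_s)|\,ds=\sum_{r\ge1}\frac1{2\pi r}\operatorname{Re}\int_{\mathbb R}\operatorname{tr}K_s^r\,ds.$$
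Sum and integral can be exchanged by (2), because $|\operatorname{tr}K_s^r|\le\|V\|^{r-2}\|K_s\|_2^2$ for $r\ge2$. Each integral is real, since $\operatorname{tr}K_{-s}^r=\overline{\operatorname{tr}K_s^r}$. Finally, with $Q=(A,B)$,
$$K_s=\sum_{j,j'}V_{jj'}\,u_jv_{j'}^*\otimes F_s(a_jA)F_{-s}(b_{j'}B).$$
Expanding the $r$-th power yields (3). □

### 3.4 Ratio buckets

We use buckets with smooth borders. Let $h(z)=e^{-z^2}$. For complex $z$, the matrix $h(\ln A+z)$ is defined on the support of $A$ and is zero on its kernel.

**Definition 6 (Ratio buckets of order $k$).** *For $Q=(A,B)$ and $x,y\in\mathbb R^k$, let*
$$\mathcal B(x,y;Q)=\int_{\mathbb R}e^v\operatorname{tr}\prod_{l=1}^kh(\ln A-x_l-v)\,h(\ln B-y_l-v)\,dv.$$

This bucket collects the paths whose eigenvalues are roughly proportional to $e^{x_1},e^{y_1},\dots,e^{x_k},e^{y_k}$. For diagonal matrices and $k=1$, it is a smoothed classical bucket with ratio $e^{x_1-y_1}$.

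## 4 Recovering buckets and bounding the error

### 4.1 Words from probes

For $r=2$, let $W^{\rm sym}(a,b;Q)$ be the average of $W((a_1,a_2),b;Q)$ and $W((a_2,a_1),b;Q)$.

**Lemma 5 (Isolating a word).** *Let $a,b\in(0,\infty)^2$ have largest entry $\mu$. Let $0<c\le1/4$ and*
$$V=\frac c5\begin{pmatrix}3&-4\\4&3\end{pmatrix}.$$
*For a subset $S$ of the four parameters $a_1,a_2,b_1,b_2$, let $G_S$ be the probe $G(a,b,V)$ with the parameters in $S$ set to zero. Then*
$$\Big\|W^{\rm sym}(a,b;\cdot)+\frac{625\pi}{144c^4}\sum_S(-1)^{|S|}m(G_S\otimes\cdot)\Big\|_m\le4000\,\mu c^2.$$

*Proof.* A word vanishes if one of its parameters is zero. The alternating sum therefore cancels every term of (3) that does not use all four parameters. This removes the terms with $r=1$ and leaves four terms with $r=2$.

Each of these has the coefficient $V_{11}V_{12}V_{21}V_{22}/(4\pi)$, and $V_{11}V_{12}V_{21}V_{22}=-144c^4/625$. By cyclicity of the trace, their words add up to $4W^{\rm sym}$.

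By Lemma 3, the terms with $r\ge3$ have norm at most $\sum_{r\ge3}\mu(4c^2)^r/(2r)\le15\mu c^6$ for each of the 16 sets $S$. Multiplying by $625\pi/(144c^4)$ gives the bound. □

### 4.2 Buckets from words

Let $\Xi$ be entire, with Gaussian decay on the strip $|\operatorname{Im}z|\le\pi$. Integrating $\Xi(w)/(e^{w-z}-1)$ around this strip gives
$$\Xi(z)=\frac1{2\pi i}\int_{\mathbb R}\frac{\Xi(u+i\pi)-\Xi(u-i\pi)}{1+e^{u-z}}\,du\qquad(|\operatorname{Im}z|<\pi).\tag{4}$$
For $\Xi=h$, define
$$p(u)=\frac{h(u+i\pi)-h(u-i\pi)}{2\pi i}=-\frac1\pi e^{\pi^2-u^2}\sin(2\pi u).$$
Applying (4) to each nonzero eigenvalue of $A$, we obtain, with $s=e^v$,
$$h(\ln A-v\mp i\pi/2)=\int_{\mathbb R}p(\xi)\,F_{\pm s}(e^{-\xi}A)\,d\xi.\tag{5}$$

These formulas express a bucket as an integral of words. To make that integral converge in $\|\cdot\|_m$, we insert a slowly varying cutoff. The next lemma bounds the error of doing so.

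**Lemma 6 (Buckets are limits of words).** *For $k\ge2$ and $L\ge1$, let*
$$\mathcal B_L(x,y;Q)=\frac1{2\pi}\int_{\mathbb R^{2k+1}}\frac{e^{-u^2/L^2}}{1+e^u}\prod_{l=1}^kp(\xi_l)p(\zeta_l)\;W(a,b;Q)\,d\xi\,d\zeta\,du,$$
*where $a_l=e^{u-x_l-\xi_l}$ and $b_l=e^{-y_l-\zeta_l}$. There is a constant $C_k$, depending only on $k$, such that*
$$\|\mathcal B(x,y;\cdot)-\mathcal B_L(x,y;\cdot)\|_m\le\frac{C_k}L\max_l\{e^{-x_l},e^{-y_l}\}.$$

*Proof.* Fix $Q=(A,B)$ and put
$$R(z)=\int_{\mathbb R}e^v\operatorname{tr}\prod_lh(\ln A+z-x_l-v)\,h(\ln B-y_l-v)\,dv.$$
Expanding in spectral projections shows that $R$ is a finite linear combination of Gaussians in $z$. Also $R(0)=\mathcal B(x,y;Q)$.

**(1) The difference across the strip.** In $R(u\pm i\pi)$, shift the contour from $v$ to $v\pm i\pi/2$. This gives
$$\pm R(u\pm i\pi)=i\int_{\mathbb R}e^v\operatorname{tr}\prod_lh\big(\ln A+u-x_l-v\pm\tfrac{i\pi}2\big)\,h\big(\ln B-y_l-v\mp\tfrac{i\pi}2\big)\,dv.$$
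Insert (5) for every factor. The lower sign yields the part $s>0$ of the integral defining $W$, and the upper sign yields the part $s<0$. Lemma 3 and the decay of $p$ justify changing the order of integration. Thus
$$R(u+i\pi)-R(u-i\pi)=i\int_{\mathbb R^{2k}}\prod_lp(\xi_l)p(\zeta_l)\;W(a,b;Q)\,d\xi\,d\zeta.$$

**(2) The cutoff.** Let $\chi(z)=e^{-z^2/L^2}$ and apply (4) to $R\chi$ at $z=0$. If we replace $\chi(u\pm i\pi)$ by $\chi(u)$ in the result, step (1) shows that we obtain $\mathcal B_L$. On the strip, $|\chi'|\le C/L$ for an absolute constant $C$. Hence
$$|\mathcal B-\mathcal B_L|\le\frac C{2L}\sum_\pm\int_{\mathbb R}\frac{|R(u\pm i\pi)|}{1+e^u}\,du.\tag{6}$$

**(3) Comparison with the overlap.** For real $t$ we have $|h(t\pm i\pi)|=e^{\pi^2}h(t)$. Bounding the trace by its first two pairs of factors, as in Lemma 3, gives
$$|R(u\pm i\pi)|\le\frac{e^{k\pi^2}}2\sum_{l=1}^2\sum_{\alpha,\beta}\operatorname{tr}(E_\alpha E'_\beta)\int_{\mathbb R}e^v\,h(t)^2h(t')^2\,dv.$$
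Here $t=\ln\alpha'+u-v$ and $t'=\ln\beta'-v$, with $\alpha'=\alpha e^{-x_l}$ and $\beta'=\beta e^{-y_l}$. The substitution $(u,v)\mapsto(t,t')$ preserves area, and
$$\frac{e^v}{1+e^u}=\frac1{e^t/\alpha'+e^{t'}/\beta'}\le e^{|t|+|t'|}\,\frac{\alpha'\beta'}{\alpha'+\beta'}.$$
The function $e^{|t|}h(t)^2$ is integrable. By Lemma 1(c), the integrals in (6) are therefore at most a constant depending on $k$ times $\sum_{l=1}^2m(e^{-x_l}A,e^{-y_l}B)$. Lemma 1(b) completes the proof. □

**Theorem 1 (Buckets can be read off privacy guarantees).** *Given integers $y_1,y_2\ge0$ and a rational $t>0$, one can compute finitely many rationals $c_j$ and real rational $4\times4$ pairs $G_j$ such that*
$$\Big\|\mathcal B\big((0,0),(y_1,y_2);\cdot\big)-\sum_jc_j\,m(G_j\otimes\cdot)\Big\|_m\le t.$$

*Proof.* We make four approximations, each with error at most $t/4$.

First, choose $L\ge\max(1,4C_2/t)$ and replace $\mathcal B$ by $\mathcal B_L$. Since $x_1=x_2$, exchanging $\xi_1$ and $\xi_2$ shows that $W$ may be replaced by $W^{\rm sym}$ in this integral.

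Second, replace the integral by a finite Riemann sum. By Lemma 3, the word and its first derivatives have norm at most $\pi\exp(|u|+\sum_l|\xi_l|+\sum_l|\zeta_l|)$. The scalar weight and its derivatives have explicit Gaussian decay. A sufficient box and mesh can thus be computed independently of $Q$. We choose the sample points so that $a$ and $b$ are rational.

Third, apply Lemma 5 to each word in the sum. Take $c=2z/(1+z^2)$ for a sufficiently small rational $z>0$. Then $\sqrt{1-c^2}$ is rational, and so are the probes.

Fourth, round the coefficients to rationals. The error is controlled by $\|m(G\otimes\cdot)\|_m\le4\mu$, which holds by Lemma 1 when both components of a $4\times4$ pair $G$ have norm at most $\mu$. □

## 5 Worst-case pairs are undecidable

### 5.1 Games as quadratic forms

In a game, two players receive questions $z$ and $z'$ from disjoint finite sets and return answers $o$ and $o'$ from a finite set. The rational weight $w(z,o,z',o')\ge0$ is the probability of the questions if the answers are accepted, and zero otherwise. A strategy consists of a unit vector $\psi\in\mathbb C^d\otimes\mathbb C^d$ and a measurement $(M_{z,o})_o$ for every question. Its value is
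$$\sum w(z,o,z',o')\;\psi^*(M_{z,o}\otimes M_{z',o'})\psi.$$

**Theorem 2 (Ji et al. [18]).** *From a Turing machine $\mathsf M$ one can compute a game with the following properties. If $\mathsf M$ halts on the empty tape, some strategy with a maximally entangled state has value $1$. Otherwise every strategy has value at most $1/2$.*

The perfect strategy in [18] is projective and consistent. Its measurements therefore commute with the reduced states, and restricting to one Schmidt eigenspace gives the maximally entangled form stated here.

**Lemma 7.** *From $\mathsf M$ one can compute integers $n,N$ and a rational form $q(T)=\sum_{j,j'=1}^Nq_{jj'}\operatorname{tr}(T_jT_{j'})$ with the following properties.*

*(a) If $\mathsf M$ does not halt, then $q(T)\ge0$ for all positive semidefinite $T_1,\dots,T_N$ of any size.*

*(b) If $\mathsf M$ halts, then for some $d$ there are positive semidefinite $d\times d$ matrices with $\sum_jT_j=1$ and $q(T)=-d/(4n^2)$.*

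*Proof.* Take the game from Theorem 2. Let $n$ be its total number of questions, and index the matrices by question–answer pairs. Put $S_z=\sum_oT_{z,o}$, fix a question $z_0$, and define
$$q(T)=\frac34\|S_{z_0}\|_2^2+\frac{3n}2\sum_z\|S_z-S_{z_0}\|_2^2-\sum w(z,o,z',o')\operatorname{tr}(T_{z,o}T_{z',o'}).$$

(a) Let $S=S_{z_0}+\sum_z|S_z-S_{z_0}|$, so that $S\ge S_z$ for all $z$. We may assume $S\neq0$ and work on its support. The matrices $M_{z,o}=S^{-1/2}T_{z,o}S^{-1/2}$ satisfy $\sum_oM_{z,o}\le1$. The vector $\psi=\sum_lSe_l\otimes e_l$ has squared norm $\|S\|_2^2$, and
$$\psi^*(M_{z,o}\otimes M_{z',o'}^{\mathsf T})\psi=\operatorname{tr}(T_{z,o}T_{z',o'}).$$
Completing the $M_{z,o}$ to measurements can only increase the weighted sum of these terms. By Theorem 2, that sum is at most
$$\frac12\|S\|_2^2\le\frac12\Big(\|S_{z_0}\|_2+\sum_z\|S_z-S_{z_0}\|_2\Big)^2\le\frac34\|S_{z_0}\|_2^2+\frac{3n}2\sum_z\|S_z-S_{z_0}\|_2^2.$$

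(b) Take a perfect strategy with state $d^{-1/2}\sum_le_l\otimes e_l$. Set $T_{z,o}=M_{z,o}/n$ for the first player and $T_{z',o'}=M_{z',o'}^{\mathsf T}/n$ for the second. Every $S_z$ equals $1/n$, so $\sum_jT_j=1$ and $q(T)=\frac34d/n^2-d/n^2$. □

### 5.2 The reduction

**Theorem 3 (Domination is undecidable).** *From a Turing machine $\mathsf M$ one can compute small pairs $P,P'$ and a rational $\eta\in(0,1)$ with the following properties.*

*(a) If $\mathsf M$ does not halt, then $P'$ dominates $P$.*

*(b) If $\mathsf M$ halts, then some symmetric normalized pair $Q$ satisfies $\delta_{P\otimes Q}(0)\ge\delta_{P'\otimes Q}(0)+\eta$.*

*Proof.* Take $q,n,N$ from Lemma 7 and write $|q|=\sum|q_{jj'}|$. Choose a positive integer $\Delta$ with $13|q|e^{-\Delta^2/3}\le0.03/n^2$, and define
$$\Phi(Q)=\sum_{j,j'}q_{jj'}\,\mathcal B\big((0,0),(j\Delta,j'\Delta);Q\big).$$
For $Q=(A,B)$, put
$$T_j(v)=h(\ln A-v)^{1/2}\,h(\ln B-j\Delta-v)\,h(\ln A-v)^{1/2}.$$
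These matrices are positive semidefinite contractions, and
$$\Phi(Q)=\int_{\mathbb R}e^v\,q(T(v))\,dv.\tag{7}$$

**Construction.** Let $t=1/(40n^2)$. By Theorem 1 we can compute $\Psi=\sum_jc_j\,m(G_j\otimes\cdot)$ with $\|\Psi-\Phi\|_m\le t$. Form the two pairs
$$(t,t)\oplus\bigoplus_{c_j>0}c_jG_j\qquad\text{and}\qquad\bigoplus_{c_j<0}|c_j|\,G_j.$$
Scale both by a common rational $\kappa>0$ that makes all traces at most one, and pad them. The results are small pairs $P$ and $P'$ with
$$m(P\otimes Q)-m(P'\otimes Q)=\kappa\big(\Psi(Q)+t\,m(Q)\big).$$
Consequently, for every pair $Q$,
$$\kappa\,\Phi(Q)\le m(P\otimes Q)-m(P'\otimes Q)\le\kappa\big(\Phi(Q)+2t\,m(Q)\big).\tag{8}$$

**If $\mathsf M$ does not halt.** By (7) and Lemma 7(a), $\Phi\ge0$. The claim follows from (8) and Lemma 2.

**If $\mathsf M$ halts.** Take the matrices $T_j$ from Lemma 7(b). The map $J=\sum_je_j\otimes T_j^{1/2}$ is an isometry from $\mathbb C^d$ to $\mathbb C^N\otimes\mathbb C^d$. Put
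$$A=JJ^*,\qquad B=\sum_{j=1}^Ne^{j\Delta}\,e_je_j^*\otimes1,\qquad Q_0=(A,B)\oplus(B,A).$$
Then $m(Q_0)\le2d$. We estimate $\Phi$ on the two summands, writing $\gamma(v)=e^{-v^2/2-\Delta^2/3}$.

For the summand $(A,B)$ we have $T_j(v)=J\big(h(v)^2T_j+Y_j(v)\big)J^*$, where
$$Y_j(v)=\sum_{j'\ne j}h(v)\,h\big((j'-j)\Delta-v\big)\,T_{j'}.$$
The inequality $v^2+(D-v)^2\ge v^2/2+D^2/3$ and the identity $\sum_jT_j=1$ give $0\le Y_j(v)\le\gamma(v)$. Hence
$$|q(T(v))-h(v)^4q(T)|\le2d\,|q|\,\gamma(v).$$

For the summand $(B,A)$, each $T_j(v)$ has rank at most $d$. Its norm is at most
$$h(j\Delta+v)\max_{j'}h(j'\Delta-v)\le e^{-v^2-\Delta^2}\le\gamma(v),$$
where we use the first factor for $v\ge0$ and the second for $v<0$. Hence $|q(T(v))|\le d\,|q|\,\gamma(v)$.

Now $\int e^vh(v)^4\,dv=\frac12\sqrt\pi\,e^{1/16}>0.92$ and $\int e^v\gamma(v)\,dv=\sqrt{2\pi e}\;e^{-\Delta^2/3}$. Since $\Phi$ is additive under direct sums,
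$$\Phi(Q_0)\le-\frac{0.23\,d}{n^2}+13\,d\,|q|\,e^{-\Delta^2/3}\le-\frac d{5n^2}.$$
By (8), $m(P\otimes Q_0)-m(P'\otimes Q_0)\le-\kappa d/(10n^2)$.

Both components of $Q_0$ have the same trace, which is at most $d(N+1)e^{N\Delta}$. Dividing by this trace gives a symmetric normalized pair $Q$, and the unknown dimension $d$ cancels. Claim (b) thus holds for any positive rational $\eta<1$ below $\kappa/(10n^2(N+1)e^{N\Delta})$. □

**Corollary 1.** *The following statements hold already for small pairs $P,P'$.*

1. *Domination is $\mathsf{coRE}$-complete.*
2. *Domination does not imply a reduction, and graph comparison does not imply domination.*
3. *No computable function of $(P,P')$ bounds the least dimension of a pair $Q$ that refutes domination.*

*Proof.* A violation of domination persists under small perturbations. It can therefore be found by enumerating rational $Q$ and $e^\varepsilon$. Together with Theorem 3, this proves the first statement.

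Graph comparison, the existence of a channel (through its Choi matrix), and domination for $Q$ of bounded dimension are first-order statements over the reals. They are decidable by Tarski's theorem. If the second or third statement failed, domination would therefore be decidable. □

## 6 Tight composition bounds are uncomputable

We now turn to the problem that an accountant has to solve.

**Definition 7 (Tight composition bound).** *Let $\Gamma$ be a finite list of guarantees $(\varepsilon_j,\delta_j)$ with rational $e^{\varepsilon_j}\ge1$ and rational $\delta_j\in[0,1]$. For a normalized pair $P$, let*
$$\delta^*(P,\Gamma)=\sup\{\delta_{P\otimes Q}(0):\ Q\text{ is normalized and }(\varepsilon_j,\delta_j)\text{-ADP for all }j\}.$$

This is the best $\delta$ that a sound composition theorem can promise at $\varepsilon=0$. A pair of equal states satisfies every list, so the set is nonempty.

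Theorem 3 concerns a difference of two composed guarantees, whereas $\delta^*$ involves only one. To remove the negative term, we use the following formula. It shows that a weighted area under the graphs is additive under composition.

**Lemma 8 (Frenkel [9], in the form of [16]).** *For states $A$ and $B$ with the same support, the relative entropy $D(A\|B)=\operatorname{tr}A(\ln A-\ln B)$ satisfies*
$$D(A\|B)=\int_0^\infty\Big[\operatorname{tr}(A-e^\varepsilon B)_++e^{-\varepsilon}\operatorname{tr}(B-e^\varepsilon A)_+\Big]d\varepsilon.$$

Let $\bar\delta_X(\varepsilon)$ be the average of the two terms in Definition 1. Then $\bar\delta_X\le\delta_X$, with equality at $\varepsilon=0$ and for symmetric $X$. Put $\omega(\varepsilon)=1+e^{-\varepsilon}$. By Lemma 8,
$$I(X):=\int_0^\infty\omega(\varepsilon)\,\bar\delta_X(\varepsilon)\,d\varepsilon=\tfrac12\big(D(A\|B)+D(B\|A)\big).$$
Relative entropy is additive under tensor products, so $I(X\otimes Q)=I(X)+I(Q)$.

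**Theorem 4 (Main result).** *There is no algorithm that, given a small pair $P$, a list $\Gamma$ and a rational $t>0$, computes $\delta^*(P,\Gamma)$ to within $t$.*

*Proof.* We show that such an algorithm would decide whether a machine $\mathsf M$ halts. Compute $P,P',\eta$ from Theorem 3.

**(1) Passing to pure differential privacy.** Let $\theta=\eta/60$ and $\lambda=\ln(1/\theta)$. For normalized $X=(A,B)$, put
$$X^\theta=\big((1-\theta)A+\theta B,\ (1-\theta)B+\theta A\big).$$
This pair is $(\lambda,0)$-ADP, and it is symmetric if $X$ is. Replacing a tensor factor $X$ by $X^\theta$ changes $\delta(0)$ by at most $2\theta$. Define $P''=(P')^\theta$ and
$$g(Q)=\delta_{P\otimes Q}(0)-\delta_{P''\otimes Q}(0).$$
If $\mathsf M$ does not halt, then $g(Q)\le2\theta<0.1\eta$ for all normalized $Q$. If $\mathsf M$ halts, some symmetric $(\lambda,0)$-ADP pair has $g(Q)\ge\eta-6\theta=0.9\eta$. From now on, $Q$ ranges over $(\lambda,0)$-ADP pairs.

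**(2) Removing the negative term.** The functions $\bar\delta_Q$ and $\bar\delta_{P''\otimes Q}$ vanish beyond $2\lambda$. Choose a rational $\tau\in(0,2\lambda)$ with $e^\tau-1\le\eta/20$, and let $Z=\int_0^\tau\omega$. Additivity of $I$ gives
$$\frac1Z\int_0^\tau\omega\,\bar\delta_{P''\otimes Q}=\frac1Z\Big(I(P'')+\int_0^{2\lambda}\omega\,\bar\delta_Q-\int_\tau^{2\lambda}\omega\,\bar\delta_{P''\otimes Q}\Big).$$
The left side differs from $\delta_{P''\otimes Q}(0)$ by at most $e^\tau-1$.

Every function $\bar\delta_X$ is monotone with values in $[0,1]$. Riemann sums therefore approximate the two integrals on the right at a computable rate, uniformly in $Q$. We can thus compute a finite grid with rational $e^{\varepsilon_j}$, rational weights $\nu_j,\mu_j\ge0$ and a rational $C_0$ such that
$$\Theta(Q)=\delta_{P\otimes Q}(0)+\sum_j\nu_j\,\bar\delta_{P''\otimes Q}(\varepsilon_j)-\sum_j\mu_j\,\bar\delta_Q(\varepsilon_j)-C_0$$
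satisfies $|\Theta(Q)-g(Q)|\le0.1\eta$. All composed terms now have nonnegative weights.

**(3) Merging the composed terms.** Write $P''=(A'',B'')$ and
$$P_j=\tfrac12(A'',e^{\varepsilon_j}B'')\oplus\tfrac12(e^{\varepsilon_j}A'',B'').$$
By (1), $\bar\delta_{P''\otimes Q}(\varepsilon_j)=1-m(P_j\otimes Q)$. Divide $P\oplus\bigoplus_j\nu_jP_j$ by an integer $K$ that exceeds both of its traces, and pad the result. This gives a small pair $\tilde P$ and a rational $C_1$ with
$$\Theta(Q)=K\,\delta_{\tilde P\otimes Q}(0)-\sum_j\mu_j\,\bar\delta_Q(\varepsilon_j)-C_1.$$

**(4) Trying all graphs.** Choose a finite rational grid in $[0,1]$ that contains both endpoints and whose mesh, multiplied by $\sum_j\mu_j$, is at most $0.1\eta$. For each vector $(\delta_j)_j$ of grid values, let $\Gamma$ consist of $(\lambda,0)$ and all $(\varepsilon_j,\delta_j)$. Define
$$U=\max_{(\delta_j)_j}\Big[K\,\delta^*(\tilde P,\Gamma)-\sum_j\mu_j\delta_j-C_1\Big].$$
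Every $Q$ that satisfies $\Gamma$ has $\bar\delta_Q(\varepsilon_j)\le\delta_j$, so $U\le\sup_Q\Theta(Q)$. For symmetric $Q$, rounding the values $\delta_Q(\varepsilon_j)=\bar\delta_Q(\varepsilon_j)$ up to the grid gives $U\ge\Theta(Q)-0.1\eta$.

Hence $U\le0.2\eta$ if $\mathsf M$ does not halt, and $U\ge0.7\eta$ if it halts. Finitely many evaluations of $\delta^*$ to within $\eta/(5K)$ distinguish these cases. □

**Corollary 2 (No converging upper bounds).** *There is an algorithm that outputs lower bounds converging to $\delta^*(P,\Gamma)$ for every small pair $P$ and every list $\Gamma$. No algorithm does the same with upper bounds.*

*Proof.* For $Q$ of bounded dimension, the supremum is computable by Tarski's theorem. Letting the dimension grow gives converging lower bounds. Converging upper bounds would tell us when to stop, contradicting Theorem 4. □

## 7 Comparison to Blackwell's theorem

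By Corollary 1, domination under composition does not provide a reduction. We finally show that equality under composition does. Recall that a pair is $(\varepsilon,0)$-ADP for some $\varepsilon$ exactly when its two states have the same support.

**Theorem 5 (Composition determines the pair).** *Let $P=(A,B)$ and $P'=(A',B')$ be normalized pairs, each consisting of two states with the same support. The following are equivalent.*

1. *$\delta_{P\otimes Q}(0)=\delta_{P'\otimes Q}(0)$ for all normalized $Q$.*
2. *$P$ and $P'$ have the same ratio buckets of every order $k\ge2$.*
3. *There are channels that map $P$ to $P'$ and $P'$ to $P$.*

*Proof.* We restrict to the supports, so that all four states are invertible. Channels do not increase the trace distance, so 3 implies 1.

**1 implies 2.** By scaling and padding, $m(G\otimes P)=m(G\otimes P')$ for every probe $G$. The $r$-th term of (3) is a homogeneous polynomial of degree $2r$ in the entries of $V$ and $\bar V$. The coefficients of these polynomials therefore agree for $P$ and $P'$.

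The monomial $\prod_{l=1}^kV_{ll}\overline{V_{l+1,l}}$, with indices modulo $k$, arises from exactly the $k$ cyclic shifts of one index sequence. Its coefficient is $W(a,b;\cdot)/(2\pi)$. Thus all words agree, and letting $L\to\infty$ in Lemma 6 shows that all buckets agree.

**2 implies 3.** Fix $x_1=0$ and take the Fourier transform of $\mathcal B(x,y;P)$ in the other $2k-1$ variables. We use
$$\int_{\mathbb R}h(\ln\beta-y-v)e^{ity}\,dy=\sqrt\pi\,e^{-t^2/4}\beta^{it}e^{-itv},\qquad\int_{\mathbb R}e^{zv}h(\ln\alpha-v)\,dv=\sqrt\pi\,e^{z^2/4}\alpha^z.$$
Up to a nonzero factor independent of $P$, the transform equals
$$\operatorname{tr}\big(A^{1+is_1}B^{it_1}\cdots A^{is_k}B^{it_k}\big),\qquad\text{where }\sum_l(s_l+t_l)=0.$$
All these traces therefore agree for $P$ and $P'$.

Let $\mathcal N$ be the $*$-algebra generated by the unitaries $U_t=B^{it}A^{-it}$, and define $\mathcal N'$ and $U'_t$ likewise. We have shown that $\operatorname{tr}Af(U)=\operatorname{tr}A'f(U')$ for every $*$-polynomial $f$. Applied to $f^*f$, this says that $f(U)=0$ exactly when $f(U')=0$. Hence $U_t\mapsto U'_t$ extends to a $*$-isomorphism $\iota:\mathcal N\to\mathcal N'$ with $\operatorname{tr}A'\iota(X)=\operatorname{tr}AX$. Analytic continuation to $t=-i$ gives $BA^{-1}\in\mathcal N$ and $\iota(BA^{-1})=B'A'^{-1}$.

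The algebra $\mathcal N$ is invariant under conjugation by $A^{is}$, because $A^{is}U_tA^{-is}=U_s^*U_{s+t}$. Takesaki's theorem [27] then provides a unital, completely positive $\mathcal N$-bimodule projection $\mathcal E$ onto $\mathcal N$ with $\operatorname{tr}A\mathcal E(X)=\operatorname{tr}AX$.

The map $\Lambda=\iota\circ\mathcal E$ is unital and completely positive. It satisfies $\operatorname{tr}A'\Lambda(X)=\operatorname{tr}AX$ and
$$\operatorname{tr}B'\Lambda(X)=\operatorname{tr}\big(A'\Lambda(X)B'A'^{-1}\big)=\operatorname{tr}\big(A\,\mathcal E(XBA^{-1})\big)=\operatorname{tr}BX.$$
Its adjoint is therefore a channel that maps $P'$ to $P$. Exchanging the roles of the two pairs gives the other channel. □

## 8 Conclusion and future work

For classical mechanisms, two graphs summarize a pair exactly and tight bounds can be computed from them. For purely differentially private quantum mechanisms, an exact summary must retain the pair up to reversible post-processing. If only graphs are kept for one component, the best remaining guarantee is uncomputable. Sound worst-case pairs cannot be recognized either. Every accountant for this setting that always terminates with a sound bound must therefore miss the requested precision on some inputs.

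We leave open whether the tight bound is computable when all mechanisms are given only by graphs, or when each unknown mechanism has a single $(\varepsilon,\delta)$ guarantee. It is also open whether domination stays undecidable when the proposed worst-case pair is classical.
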